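# A Single-Instrument Reduction and Exact Inference for Experiments with Multiple Treatments and Imperfect Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** With several treatments and imperfect compliance, a hypothesis about compliers does not determine the missing outcomes, so Fisher's randomization test appears unavailable. This paper shows that a factorial or panel experiment can be relabeled, using observed data only, into an ordinary experiment with one binary instrument. The relabeling gives tests for joint compliers that are exact at every population size, whatever the treatments do to other units. The result extends to every model with finitely many assignments and treatments. There, a local effect is identified if and only if such a relabeling exists, and if and only if a consistent exact test exists. I also characterize when exact tests have no power at all. Finally, I construct a confidence set that is exact under constant complier effects, asymptotically valid under heterogeneity and weak compliance, and asymptotically as short as design-based inference permits.

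## 1 Introduction

An experiment with one binary instrument and one binary treatment has two useful properties. It identifies the average effect for compliers (Imbens and Angrist, 1994). It also supports exact inference (Imbens and Rosenbaum, 2005). Always-takers and never-takers have the same outcome under both assignments, so specifying the compliers' effect is enough to run a randomization test.

Picchetti (2026), building on Blackwell (2017) and Blackwell and Pashley (2023), carries the first property over to factorial designs and panel experiments. Multiple differences across assignments identify the effect of one treatment sequence against another for *joint compliers*, the units that comply with every assignment. The second property seems to be lost. Partial compliers respond to assignment, the hypothesis says nothing about their effects, and the data do not separate them from joint compliers.

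In this paper I show that the second property survives, because a single-instrument experiment is contained in the larger one. Suppose all assignments are equally likely. Keep the units that took one of the two sequences being compared, and mark them $+1$ or $-1$ according to the sequence taken. Reverse the mark once for each assignment the unit disobeyed. The resulting mark is a randomized binary instrument satisfying exclusion and monotonicity, and its compliers are exactly the retained joint compliers.

The reason is that every other unit ignores at least one assignment. Reversing that assignment reverses the unit's mark and changes neither its treatments nor its outcome. We need not know which assignment it is.

The construction is not special to factorial designs. In any finite instrumental variables (IV) model, every identified local effect of one treatment against another arises from such an embedded experiment (Theorem 2). Theorem 3 determines when exact tests can have any power. Theorems 4 and 5 show that, for joint compliers, exactness costs no first-order precision.

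The paper relates to three strands of the literature. The first concerns randomization inference. Kang, Peck and Keele (2018) and Aronow, Chang and Lopatto (2024) treat a single instrument. The latter obtain, under complete randomization, sets that are exact for constant effects and asymptotically valid otherwise. Wu and Ding (2021) cover factorial designs with perfect compliance. For joint compliers, the design-based intervals of Blackwell and Pashley (2023) and Picchetti (2026) rest on asymptotic approximations. Nolen and Hudgens (2011) test within principal strata conservatively, by taking a worst case over stratum membership. My test is related to the conditional tests of Athey, Eckles and Imbens (2018) and Basse, Feller and Toulis (2019), but it conditions on something that is never observed. Its signs resemble the weights of Abadie (2003) and the null symmetry of knockoffs (Barber and Candès, 2015).

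The second strand concerns identification with multiple treatments. Goff (2024) gives a necessary and sufficient linear condition for identifying a local effect without restricting outcomes. The equivalence of (a) and (b) in Theorem 2 is his. I add that the same condition reproduces the Imbens–Angrist experiment itself in finite samples, and that it governs exact testability.

The third strand concerns procedures that are both valid in finite samples and efficient (Romano and Wolf, 2000). My confidence set uses the variance bound of Aronow, Green and Lee (2014) and the hedging argument behind the central limit theorem of Shafer and Vovk (2001). Related fixed-horizon betting tests for a bounded mean appear in Voráček and Orabona (2025) and in *Leave-One-Out Testing by Betting* (2027).

Section 2 treats factorial designs and general choice models. Section 3 treats panel experiments. Section 4 spells out the test for a voter mobilization design, and Section 5 concludes. The appendices contain all proofs.

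## 2 Factorial Designs

### 2.1 Framework and Target Parameters

There are $N$ units, a finite set $\mathcal Z$ of assignments and a finite set $\mathcal D$ of treatments. With $K$ binary factors, $\mathcal Z=\mathcal D=\{0,1\}^K$. Unit $i$ has a *type* $g_i:\mathcal Z\to\mathcal D$ and real potential outcomes $Y_i(e)$, $e\in\mathcal D$. A *population* is a fixed list of types and potential outcomes.

**Assumption 1 (No Spillovers and Outcome Exclusion):** We observe $X_i=(Z_i,D_i,Y_i)$, where $D_i=g_i(Z_i)$ and $Y_i=Y_i(D_i)$.

**Assumption 2 (Individualistic Assignment):** The $Z_i$ are independent, with $\pi_i(z)=\mathbb P(Z_i=z)\ge\pi_0>0$ for all $z$. The constant $\pi_0$ and the realized values $\pi_i(Z_i)$ are known.

**Assumption 3 (Treatment Exclusion and Monotonicity):** There are $K$ binary factors, and $g_i(z)=(g_{i,1}(z_1),\dots,g_{i,K}(z_K))$ with $g_{i,k}(1)\ge g_{i,k}(0)$.

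More generally, a *choice model* is any set $\mathcal G$ of permitted types, and a *stratum* is a nonempty subset $\mathcal C\subseteq\mathcal G$. Under Assumption 3, I take $\mathcal C$ to be the joint complier type $g(z)=z$. Fix two treatments $d\ne\tilde d$ and write

$$C=\{i:g_i\in\mathcal C\},\qquad \tau_i=Y_i(d)-Y_i(\tilde d),\qquad \bar\tau_C=\frac1{|C|}\sum_{i\in C}\tau_i .$$

Picchetti's effects for a subset of factors take this form after conditioning on the other assignments. The hypothesis of interest is

$$H(\tau):\quad \tau_i=\tau\ \text{ for all } i\in C .$$

It places no restriction on units outside $C$ or on outcomes under other treatments. The adjusted outcome is $R_i(\tau)=Y_i-\tau\mathbf 1\{D_i=d\}$.

Fix $\alpha\in(0,1/2]$. A test is *exact* if it rejects with probability equal to $\alpha$ in every population satisfying the hypothesis. Tests may use auxiliary randomness. Variables denoted by $U$, with or without subscripts, are independent uniforms on $[0,1]$.

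### 2.2 Identification and Exact Tests

**Definition (Embedding):** Consider a rule that computes $T_i\in\{-1,0,1\}$ from $(Z_i,D_i,\pi_i(Z_i),U_i)$, and call unit $i$ *retained* if $T_i\neq0$. The rule is an *embedding* with rate $\rho>0$ if, in every population, there are random labels $L_i$, with $(L_i,T_i,D_i)$ independent across units, such that:

1. The label is *out* exactly when $T_i=0$. Given any other label, $T_i$ is uniform on $\{-1,1\}$.
2. A retained unit is labeled *always-taker*, *never-taker* or *complier*. Always-takers have $D_i=d$ and never-takers have $D_i=\tilde d$. Compliers have $D_i=d$ if $T_i=1$ and $D_i=\tilde d$ if $T_i=-1$.
3. $\mathbb P(L_i=\text{complier})=\rho\,\mathbf 1\{i\in C\}$.

Given the labels, the retained units form an Imbens–Angrist experiment with a fair-coin instrument. Its compliers are a random sample of $C$. As in any such experiment, the labels are not observed.

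Let $\Psi$ be any statistic of the pairs $(T_i,R_i(\tau))$ of retained units. Let $\Psi^*$ be its value when their signs are replaced by independent fair signs. The *sign-flip test* rejects when

$$P=\mathbb P^*(\Psi^*>\Psi)+U_0\,\mathbb P^*(\Psi^*=\Psi)\le\alpha ,$$

where $\mathbb P^*$ averages over the new signs. Setting $U_0=1$ gives its conservative version.

For factorial designs, let $\chi(z,e)=(-1)^{\#\{k:\,z_k\ne e_k\}}$ and define

$$T_i=\chi(Z_i,D_i)\,\big(\mathbf 1\{D_i=d\}-\mathbf 1\{D_i=\tilde d\}\big)\,\mathbf 1\{U_i\le \pi_0/\pi_i(Z_i)\}.\tag{1}$$

In the uniform design, with $\pi_0=2^{-K}$, the last factor equals one.

**Theorem 1.** *Under Assumptions 1–3, the following hold for every $N$ and $K$.*

*(i) Rule (1) is an embedding with rate $2\pi_0$.*

*(ii) Under $H(\tau)$, $P$ is uniform on $[0,1]$ for every statistic $\Psi$.*

*(iii) Let $\Psi=\sum_iT_if(R_i(\tau))$ with $f$ fixed and nondecreasing. The conservative test has level $\alpha$ whenever $\tau_i\le\tau$ for all $i\in C$.*

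The theorem needs no bound on outcomes and no minimum number of compliers. Part (iii) applies the argument of Caughey et al. (2023) to the embedded experiment. Inverting it gives a lower confidence bound for the largest joint complier effect, without assuming homogeneity.

Now drop Assumption 3 and take any choice model and stratum. For $e\in\mathcal D$, let $\mathcal L_e$ be the space of functions on $\mathcal G$ of the form $g\mapsto\sum_za(z)\mathbf 1\{g(z)=e\}$. Define

$$\mathcal W=\{w\in\mathcal L_d\cap\mathcal L_{\tilde d}:\ w=0\text{ outside }\mathcal C\}.$$

Given a nonzero $w\in\mathcal W$, let $a$ and $\tilde a$ represent it in $\mathcal L_d$ and $\mathcal L_{\tilde d}$. Put $\omega(z,e)=a(z)\mathbf 1\{e=d\}-\tilde a(z)\mathbf 1\{e=\tilde d\}$ and $\lambda=\pi_0/\max|\omega|$, and define

$$W_i=\frac{\omega(Z_i,D_i)}{\pi_i(Z_i)},\qquad T_i=\operatorname{sign}(W_i)\,\mathbf 1\{U_i\le\lambda|W_i|\}.\tag{2}$$

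Consider distributions of types and bounded outcomes that give $\mathcal C$ positive mass. The local effect is *identified* if any two of them that induce the same law of $X_i$ have the same average effect on $\mathcal C$.

**Theorem 2.** *Suppose Assumptions 1–2 hold with a known common design $\pi_i=\pi$. For any choice model and stratum, the following are equivalent.*

*(a) The local effect is identified.*

*(b) $\mathbf 1_{\mathcal C}\in\mathcal W$.*

*(c) An embedding exists.*

*(d) There are exact tests of $H(0)$ whose power tends to one along every sequence of populations with uniformly bounded outcomes and $\liminf|N^{-1}\sum_{i\in C}\tau_i|>0$.*

*In that case, rule (2) with $w=\mathbf 1_{\mathcal C}$ is an embedding, and a sign-flip test satisfies (d).*

Thus every identified pairwise effect in the catalog of Goff (2024) comes with a Fisher test. The next theorem marks the limits of exact inference. Call a test *powerless* if it rejects with probability $\alpha$ in every population.

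**Theorem 3.** *In the setting of Theorem 2, fix any $N$.*

*(i) If $\mathcal W=\{0\}$, every exact test of $H(\tau)$ is powerless. Otherwise, some sign-flip test is exact and not powerless.*

*(ii) Let $A\subset\mathbb R^{\mathcal D}$ be an affine subspace whose projection on every pair of coordinates is $\mathbb R^2$. Every exact test of "$Y_i(\cdot)\in A$ for all $i\in C$" is powerless.*

*(iii) With binary outcomes, an exact test of $\sum_{i\in C}\tau_i=0$ has power at most $2\alpha$ in every population.*

Parts (i) and (ii) classify all unit-level contrasts. A hypothesis fixing a contrast on a stratum has an exact test with some power if and only if the contrast involves exactly two treatments and $\mathcal W\ne\{0\}$. Picchetti's pairwise effects qualify. Classical main effects and interactions with $K\ge2$ do not.

Part (ii) relies on outcomes having no known bound, as does a related result for means in *Leave-One-Out Testing by Betting* (2027). Part (iii), which recalls Dantzig (1940), explains why exactness is sought only under constant effects. None of the three parts rules out conservative tests.

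### 2.3 Estimation and Inference

For heterogeneous effects the target is $\bar\tau_C$. The Bloom intervals in Picchetti (2026) omit first-stage noise and can undercover. For example, let $K=1$ with equal assignment probabilities. Let one fifth of the units be compliers with $Y_i(1)=1$ and $Y_i(0)=0$, and let the rest be always-takers with outcome $0$. The interval uses the variance $0.4$ where $3.2$ is needed, so its nominal 95% coverage tends to $2\Phi(1.96/\sqrt8)-1\approx51\%$.

The sign-flip test is exact, but it discards some information. I now construct a confidence set that recovers it. Assume $\mathbf 1_{\mathcal C}\in\mathcal W$ and use (2) with $w=\mathbf 1_{\mathcal C}$. Let $\mathcal H$ be the space of bounded Borel functions $h$ satisfying

$$\sum_z h\big(z,g(z),y_{g(z)}\big)=0\qquad\text{for all } g\in\mathcal G,\ y\in\mathbb R^{\mathcal D}.\tag{3}$$

Then $h(X_i)/\pi_i(Z_i)$ has mean zero for every unit and can serve as a control variate.

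Let $J$ be the largest power of two not exceeding $\log(N+2)$, and let $[x]$ be $x$ clipped to $[-J,J]$. Let $\mathcal H_J$ contain the $h\in\mathcal H$ with $|h|\le J$ that are constant in $y$ on the right-closed intervals cut out by the points $l/J$, for integers $|l|\le J^2$. Set

$$c=\Phi^{-1}(1-\alpha/2),\qquad q=\tfrac13N^{-1/3},\qquad \eta=\frac{\alpha}{2J},\qquad B=\frac{J(1+\max|\omega|)}{\pi_0}.$$

**Step 1 (Scores).** Send units independently to folds $I_1,I_2,I_3$ with probabilities $q,q,1-2q$. Let $\hat\tau_1=\sum_{I_1}W_iY_i/\sum_{I_1}W_i\mathbf 1\{D_i=d\}$, or $0$ if this is undefined. Let $\hat h$ minimize $\sum_{I_1}\big(W_i[R_i(\hat\tau_1)]-h(X_i)/\pi_i(Z_i)\big)^2$ over $\mathcal H_J$. For each $\tau$, put $\xi_i=W_i[R_i(\tau)]-\hat h(X_i)/\pi_i(Z_i)$, so that $|\xi_i|\le B$. Define

$$S=\frac1{\sqrt N}\sum_{I_3}\xi_i,\qquad V=\frac1N\sum_{I_3}\xi_i^2,\qquad v=\frac1{Nq}\sum_{I_1}\xi_i^2+\frac3J .$$

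**Step 2 (An exact test).** With $G$ standard normal and $x<v$, let

$$u(x,s)=\mathbb P\big(|s+\sqrt{v-x}\,G|>c\sqrt v\big),\qquad \bar u=\alpha+(1-1/J)(u-\alpha).$$

List the values $\xi_i/\sqrt N$, $i\in I_3$, in index order as $x_1,x_2,\dots$. Let $S_j$ and $V_j$ be their partial sums and partial sums of squares. Starting from $m_0=\alpha$, set

$$m_j=m_{j-1}+\partial_s\bar u(V_{j-1},S_{j-1})\,x_j .$$

Stop before step $j$ if $V_{j-1}>v-2/J$, or if some value of $x_j$ in $[-B/\sqrt N,B/\sqrt N]$ would take $m_j$ outside $[\eta,1-\eta]$. Let $\varphi_1$ be the final value.

**Step 3 (A test that uses heterogeneity).** Let

$$\hat F_d(x)=\frac1N\sum_{I_3}W_i\mathbf 1\{D_i=d,Y_i\le x\},\qquad \hat F_{\tilde d}(x)=-\frac1N\sum_{I_3}W_i\mathbf 1\{D_i=\tilde d,Y_i\le x\},$$

$$\hat\Gamma=2\iint_{-J<x<y<J}\Big\{\big(\hat F_d(x+\tau)-\hat F_{\tilde d}(y)\big)_++\big(\hat F_{\tilde d}(x)-\hat F_d(y+\tau)\big)_+\Big\}\,dx\,dy .$$

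Set $\varphi_2=\mathbf 1\big\{|S|>c\sqrt{(V-\hat\Gamma)_++1/J}\big\}$.

**Step 4 (Combination).** On $I_2$, run the sign-flip test of $H(\tau)$ at level $\eta$ with $\Psi=\sup_x|\sum_{I_2}T_i\mathbf 1\{R_i(\tau)\le x\}|$. Set $\varphi(\tau)=\varphi_2$ if it rejects, and $\varphi(\tau)=(\varphi_1-\eta\varphi_2)/(1-\eta)$ otherwise. The confidence set and point estimator are

$$CS=\{\tau:\varphi(\tau)<U\},\qquad \hat\tau=\frac{\sum_{I_3}\big(W_iY_i-\hat h(X_i)/\pi_i(Z_i)\big)}{\sum_{I_3}W_i\mathbf 1\{D_i=d\}} .$$

To measure length, let $\pi_i=\pi$ and draw the units independently from a distribution $Q$ with bounded outcomes and $p_Q=Q(\mathcal C)>0$. The target is still the realized $\bar\tau_C$. With $\tau_Q=\mathbb E_Q[\tau_i\mid g_i\in\mathcal C]$, define

$$V_Q=\inf_{h\in\mathcal H}\mathbb E\Big(W_iR_i(\tau_Q)-\frac{h(X_i)}{\pi(Z_i)}\Big)^2,\qquad \sigma_Q^2=\frac{V_Q-\Gamma_Q}{p_Q^2}.$$

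Here $\Gamma_Q$ is $p_Q$ times the variance of $Y(d)-Y(\tilde d)$ on $\mathcal C$ when the two outcomes are coupled comonotonically.

**Theorem 4.** *Suppose Assumptions 1–2 hold with $\pi_0$ fixed, and $\mathbf 1_{\mathcal C}\in\mathcal W$, as is the case under Assumption 3.*

*(i) For every $N$ and every population satisfying $H(\tau)$, $\mathbb P(\tau\in CS)=1-\alpha$.*

*(ii) Along every sequence of populations with uniformly bounded outcomes and $C\neq\emptyset$, $\liminf\mathbb P(\bar\tau_C\in CS)\ge1-\alpha$.*

*(iii) Under $Q$, for every $\varepsilon>0$, with probability tending to one,*

$$\{\tau:\sqrt N|\tau-\hat\tau|\le c\sigma_Q-\varepsilon\}\subseteq CS\subseteq\{\tau:\sqrt N|\tau-\hat\tau|\le c\sigma_Q+\varepsilon\}.$$

Call $Q$ *regular* if every type in $\mathcal G$ has positive mass and, for each $e$, the laws of $Y(e)$ given the different types are mutually absolutely continuous.

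**Theorem 5.** *In the setting of Theorem 4(iii), let $Q$ be regular and let $\mathcal C$ be a single type. Suppose a sequence of intervals has property (ii) and, with probability tending to one under $Q$, has length at most $2\ell/\sqrt N$. Then $\ell\ge c\sigma_Q$.*

For joint compliers, the convex hull of $CS$ is therefore asymptotically shortest, even among intervals with no finite-sample guarantee.

## 3 Panel Experiments

### 3.1 Framework and Assumptions

Unit $i$ now has a binary assignment $Z_{i,t}$, a binary treatment $D_{i,t}$ and an outcome $Y_{i,t}$ in each period $t$.

**Assumption 4 (No Spillovers, No Anticipation and Monotonicity):** $Y_{i,t}=Y_{i,t}(D_{i,1:t})$ and $D_{i,t}=g_{i,t}(D_{i,1:t-1},Z_{i,t})$, where $g_{i,t}$ is nondecreasing in its last argument.

**Assumption 5 (Sequential Randomization):** Given the past, assignments are independent across units. Their probabilities are known functions of the unit's own observed history and lie in $[\delta,1-\delta]$ for a known $\delta>0$.

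**Assumption 6 (Treatment Exclusion):** $g_{i,t}$ does not depend on $D_{i,1:t-1}$.

This is the model of Picchetti (2026), who adds noncompliance to Bojinov and Shephard (2019) and Bojinov, Rambachan and Shephard (2021). For $d,\tilde d\in\{0,1\}^{p+1}$, the lag-$p$ effect is

$$\tau_{i,t}=Y_{i,t}(D_{i,1:t-p-1},d)-Y_{i,t}(D_{i,1:t-p-1},\tilde d).$$

Treat the periods $t-p,\dots,t$ as factors. Let $\pi_i(z)$ be the product of the one-period assignment probabilities along the path $z$, and set $\pi_0=\delta^{p+1}$.

### 3.2 Identification and Exact Tests

Assumption 6 rules out habit formation. The next result shows what remains without it.

**Theorem 6.** *Suppose only Assumptions 4–5 hold. Let $d\ne\tilde d$ be paths over periods $1,\dots,t$, and let the outcome be $Y_{i,t}$.*

*(i) If the paths differ only in period $t$, rule (1) is an embedding for the units that comply at every history along $d$.*

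*(ii) Otherwise, for every stratum, every exact test of $H(\tau)$ based on the data through period $t$ is powerless.*

Part (ii) holds even when the stratum is the whole population. It is a finite-sample counterpart of the non-identification results of Sojitra and Syrgkanis (2024).

### 3.3 Estimation and Inference

Under Assumption 6, exact inference is possible even with one unit. Take disjoint windows $j=1,\dots,n$ of length $p+1$, in time order. Compute $T_j$ from (1) and $R_j(\tau)$ from the last outcome of window $j$. Let $f_j:\mathbb R\to\{-1,1\}$ be chosen from the history before that window, for example as the sign of a forecast error.

**Theorem 7.** *Suppose Assumptions 4–6 hold.*

*(i) Conditional on the history through period $t-p-1$, Theorem 1 and Theorem 4(i)–(ii) hold for the lag-$p$ effects of the joint compliers of periods $t-p,\dots,t$.*

*(ii) Let $N=1$, and suppose the lag-$p$ effect equals $\tau$ in each window in which the unit is a joint complier. Fix $m$ and take the first $m$ nonzero values of $T_jf_j(R_j(\tau))$, adding independent fair signs if there are fewer. The number of positive values is exactly $\mathrm{Binomial}(m,1/2)$.*

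Part (ii) requires neither stationarity nor a limit on carryover.

## 4 Application - GOTV Experiment

In the get-out-the-vote (GOTV) design studied by Picchetti (2026), voters are assigned a volunteer call and a professional call, each with probability one half. Treatment means answering the call. Suppose assignments are independent, and compare answering both calls with answering neither. Rule (1) becomes:

| Calls assigned | Calls answered | $T_i$ |
|---|---|---|
| Both | Both | $+1$ |
| Exactly one | None | $+1$ |
| Neither | None | $-1$ |
| Both | None | $-1$ |
| One or both | Exactly one | $0$ |

Cross-tabulate $T_i=\pm1$ against turnout. By Theorem 1, Fisher's classical test for this $2\times2$ table is valid in finite samples for the hypothesis that answering both calls, rather than neither, changes no joint complier's turnout. This holds whatever a single call does to anyone. I have not reanalyzed the data.

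## 5 Conclusion

In a finite IV model, every identified local effect of one treatment against another comes from a single-instrument experiment that the analyst can construct from the data. This yields exact tests for unobserved complier groups in factorial and panel experiments. For joint compliers, exactness is compatible with robustness to heterogeneity and with optimal asymptotic length.

The cross-sectional results assume independent assignment across units. The length results are asymptotic, and the tuning sequences in Section 2.3 were chosen to simplify the proofs. I have not studied their performance at moderate $N$. The sign-flip test needs no tuning.

## Appendix A - Main Proofs

Summing over assignments in (2) gives, for any function $f$,

$$\mathbb E[W_i\mathbf 1\{D_i=d\}f(Y_i)]=w(g_i)f(Y_i(d)),\qquad \mathbb E[W_i\mathbf 1\{D_i=\tilde d\}f(Y_i)]=-w(g_i)f(Y_i(\tilde d)).\tag{4}$$

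Also, $\mathbb E[T_i\mid X_i]=\lambda W_i$.

### Proof of Theorem 1

For any $e$ and any type permitted by Assumption 3,

$$\sum_z\chi(z,e)\mathbf 1\{g(z)=e\}=\prod_k\big(\mathbf 1\{g_k(e_k)=e_k\}-\mathbf 1\{g_k(1-e_k)=e_k\}\big)=\prod_k\big(g_k(1)-g_k(0)\big)=\mathbf 1_{\mathcal C}(g).\tag{5}$$

This is Picchetti's multiple difference at the unit level. Hence (1) is rule (2) with $w=\mathbf 1_{\mathcal C}$ and $\lambda=\pi_0$. Parts (i) and (ii) follow from Lemma 1.

For (iii), condition on the labels. A retained unit has fixed adjusted outcomes $r_i(1)\le r_i(-1)$ under its two signs. For any $T_i^*\in\{-1,1\}$,

$$(T_i^*-T_i)f(r_i(T_i))\ge(T_i^*-T_i)f(r_i(-1)).$$

Indeed, the two sides agree when $T_i=-1$, and $T_i^*-T_i\le0$ when $T_i=1$. So $\mathbb P^*(\Psi^*\ge\Psi)$ is at least the conservative p-value computed from the fixed scores $f(r_i(-1))$. That p-value is valid because the signs are independent and fair. ∎

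### Proof of Theorem 2

*(b) implies (a), (c) and (d).* By (4), the local effect is $\mathbb E[W_iY_i]/\mathbb E[W_i\mathbf 1\{D_i=d\}]$, which gives (a). Lemma 1 gives (c).

For (d), take $\Psi=|\sum_iT_iY_i|$. The sign-flip test is exact by Lemma 1. If outcomes are bounded by $M$, then $\sum_iT_iY_i$ has mean $\lambda\sum_{i\in C}\tau_i$ and variance at most $NM^2$. Chebyshev's inequality, applied to the new signs, gives $P\le NM^2/\Psi^2$. This tends to zero in probability along the stated sequences.

*(c) implies (b).* Let $\bar T(z,e)$ be the rule averaged over $U_i$. For a unit of any type $g$, the definition of an embedding gives

$$\sum_z\pi(z)\bar T(z,d)\mathbf 1\{g(z)=d\}=\mathbb E[T_i\mathbf 1\{D_i=d\}]=\tfrac\rho2\mathbf 1_{\mathcal C}(g).$$

The same holds for $\tilde d$ with the opposite sign.

*If (b) fails, so do (a) and (d).* By symmetry, suppose $\mathbf 1_{\mathcal C}\notin\mathcal L_d$. Choose $\nu\in[-\frac12,\frac12]^{\mathcal G}$ orthogonal to $\mathcal L_d$ with $\sum_{g\in\mathcal C}\nu_g\ne0$. Under $Q_0$, let the type be uniform on $\mathcal G$, and let all of a unit's potential outcomes equal one independent Bernoulli$(\frac12)$ variable. Define $Q_1$ in the same way, except that $Y(d)$ is Bernoulli$(\frac12+\nu_g)$ given type $g$.

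By orthogonality, $Q_0$ and $Q_1$ induce the same law of $X_i$. Their local effects differ, so (a) fails.

Populations drawn from $Q_0$ satisfy $H(0)$. An exact test therefore has average rejection probability $\alpha$ over populations drawn from $Q_1$. Under (d), the strong law and dominated convergence would make that average tend to one. So (d) fails. ∎

### Proof of Theorem 3

For a bounded Borel function $f$, write $F_{g,e}(y)=\sum_zf(z,e,y)\mathbf 1\{g(z)=e\}$. Suppose $\sum_eF_{g,e}(y_e)=0$ for every unit $(g,y)$ satisfying the hypothesis. If every $F_{g,e}$ is constant, the sum vanishes for all units, and Lemma 2 shows that exact tests are powerless. I verify constancy in cases (i) and (ii).

(i) Shifting $y_d$, we may take $\tau=0$. Varying an unrestricted coordinate shows that $F_{g,e}$ is constant if $g\notin\mathcal C$ or $e\notin\{d,\tilde d\}$. Varying $y_d=y_{\tilde d}$ together shows that, for any real $y$ and $y'$,

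$$F_{g,d}(y)-F_{g,d}(y')=F_{g,\tilde d}(y')-F_{g,\tilde d}(y)\qquad\text{for all }g.$$

As a function of $g$, this lies in $\mathcal W$. If $\mathcal W=\{0\}$, all the $F_{g,e}$ are constant.

Conversely, take $w\in\mathcal W$ and $g$ with $w(g)>0$. The sign-flip test based on (2) with $\Psi=T_1R_1(\tau)$ is exact by Lemma 1. Give unit 1 type $g$, with $Y_1(d)=\tau+1$ and $Y_1(\tilde d)=0$. By (4), $\Psi=1$ is more likely than $\Psi=-1$. The p-value is $U_0/2$ in the first case, $(1+U_0)/2$ in the second, and $U_0$ when $\Psi=0$. So the rejection probability exceeds $\alpha$.

(ii) Only types $g\in\mathcal C$ need attention. Fix $e$ and $s\in\mathbb R$. For each $e'\ne e$, choose a direction parallel to $A$ whose $e$-coordinate is $s$ and whose $e'$-coordinate is $0$. Differencing the identity once in each of these directions removes every term but the $e$-th. Thus the difference of order $|\mathcal D|-1$ of $F_{g,e}$ with step $s$ vanishes identically. For each $y$, the sequence $n\mapsto F_{g,e}(y+ns)$ is then a bounded polynomial, hence constant. Since $s$ is arbitrary, $F_{g,e}$ is constant.

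(iii) Fix a population and let $I=\{i\in C:\tau_i\ne0\}$. For $i\in I$, let $P_i^{ab}$ be the law of $X_i$ when $(Y_i(d),Y_i(\tilde d))$ is reset to $(a,b)$. At most one of these two outcomes is observed, so

$$\mu_i:=\tfrac12(P_i^{10}+P_i^{01})=\tfrac12(P_i^{11}+P_i^{00}).$$

With $\nu_i=\frac12(P_i^{10}-P_i^{01})$, the law of $X_i$ is $\mu_i+\tau_i\nu_i$.

Add the joint law of the data to the joint law for the population with all these effects reversed, and expand the products. Only terms with an even number of factors $\nu_i$ remain. Pair those factors and use

$$\nu_i\otimes\nu_j=\mu_i\otimes\mu_j-\tfrac12\big(P_i^{10}\otimes P_j^{01}+P_i^{01}\otimes P_j^{10}\big).$$

This writes the sum as a linear combination of laws of populations with $\sum_{i\in C}\tau_i=0$. For an exact test $\varphi$, each of these laws integrates $\varphi-\alpha$ to zero. The two rejection probabilities therefore add up to $2\alpha$. ∎

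### Proof of Theorem 4

**Part (i).** Condition on the folds and on the data in $I_1$. Under $H(\tau)$, equations (3) and (4) show that the $x_j$ are independent with mean zero. The stopping rule uses only earlier terms, so the stopped $m_j$ form a martingale and $\varphi_1$ has mean $\alpha$. Since $\varphi_1\in[\eta,1-\eta]$, we have $\varphi\in[0,1]$.

Given the folds, the test in Step 4 is independent of $(\varphi_1,\varphi_2)$ and rejects with probability $\eta$. Hence, given the folds,

$$\mathbb E\varphi=\eta\,\mathbb E\varphi_2+\mathbb E\varphi_1-\eta\,\mathbb E\varphi_2=\alpha .$$

**Approximations for (ii) and (iii).** For fixed $h$, define

$$\mathcal V(\tau,h)=\frac1N\sum_{i=1}^N\mathbb E\big(W_i[R_i(\tau)]-h(X_i)/\pi_i(Z_i)\big)^2 .$$

For $h\in\mathcal H_J$, consider the function $y\mapsto\omega(z,e)[y-\tau\mathbf 1\{e=d\}]-h(z,e,y)$. Both it and its square have supremum and total variation $O(J^4)$. Lemma 3 gives, uniformly in $\tau\in\mathbb R$,

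$$V=\mathcal V(\tau,\hat h)+o_p(N^{-1/4}),\qquad v=\mathcal V(\tau,\hat h)+3/J+o_p(N^{-1/4}).\tag{6}$$

It also shows that $\hat F_d$ and $\hat F_{\tilde d}$ are uniformly within $o_p(N^{-1/4})$ of $F_d$ and $F_{\tilde d}$. Here $F_e(x)$ is the fraction of units that lie in $C$ and have $Y_i(e)\le x$, or its $Q$-probability in part (iii).

By (6), with probability tending to one, $V\le v-2/J$ and $v\le B^2+4$ for all $\tau$. On that event the first stopping condition never applies. Since $\bar u(0,0)=\alpha$, Lemma 4 gives, up to stopping,

$$|m_j-\bar u(V_j,S_j)|\le 2J^{3/2}Bv/\sqrt N=o(\eta).$$

Moreover, $\bar u\in[2\eta,1-2\eta]$, and each possible increment is at most $B\sqrt{J/N}=o(\eta)$. So for large $N$ the second stopping condition never applies either, and

$$\sup_\tau|\varphi_1-u(V,S)|=o_p(1).\tag{7}$$

Next, for real $a$ and $b$,

$$(a-b)^2=2\iint_{x<y}\big(\mathbf 1\{a\le x,\,b>y\}+\mathbf 1\{b\le x,\,a>y\}\big)\,dx\,dy.$$

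Under any coupling, $\mathbb P(a\le x,b>y)\ge(\mathbb P(a\le x)-\mathbb P(b\le y))_+$, with equality for the comonotone coupling. Apply this on $C$ with $a=Y(d)-\tau$ and $b=Y(\tilde d)$. In a fixed population it gives

$$\hat\Gamma\le\frac1N\sum_{i\in C}(\tau_i-\tau)^2+o_p(1/J).\tag{8}$$

Under $Q$, it gives $\hat\Gamma=\Gamma_Q+p_Q(\tau-\tau_Q)^2+o_p(1)$, uniformly over $|\tau-\tau_Q|\le1$.

**Part (ii).** Set $\tau=\bar\tau_C$. This is bounded, so clipping is inactive for large $N$. Given the folds and the data in $I_1$, let $S$ have mean $\mu$ and variance $\sigma^2$. By (4),

$$\mu=-N^{-1/2}\sum_{i\in C\setminus I_3}(\tau_i-\tau).$$

Over the random folds, this has mean zero and variance $O(q)$, so $\mu=O_p(N^{-1/6})$. Summing variances over all units instead of $I_3$, and using (6) and (8),

$$\sigma^2\le\mathcal V(\tau,\hat h)-\frac1N\sum_{i\in C}(\tau_i-\tau)^2\le V-\hat\Gamma+o_p(1/J).\tag{9}$$

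I use the following form of the Berry–Esseen theorem (Chen, Goldstein and Shao, 2011, Chapter 3). A sum of independent centered variables, each bounded by $b$, is within an absolute constant times $b$ of the normal law with the same variance, in Wasserstein-1 distance. Hence, conditionally, $\mathbb Ef(S)=\mathbb Ef(\sigma G)+o_p(1)$, uniformly over functions $f$ whose Lipschitz constant is bounded by a fixed power of $J$.

By (9), with probability tending to one, $\varphi_2\le f(|S|)$, where $f$ rises linearly from $0$ at $c\sigma$ to $1$ at $c\sqrt{\sigma^2+1/(2J)}$. Its slope is $O(J^2)$ because $\sigma\le B$. Also $\mathbb Ef(|\sigma G|)\le\alpha$.

By (6) and (9), $v-V=3/J+o_p(1/J)$ and $\sqrt v\ge\sqrt{\sigma^2+3/J}-o_p(J^{-1/2})$. So (7) gives

$$\varphi_1\le\mathbb P_G\Big(|S+\sqrt{3/J}\,G|>c\sqrt{\sigma^2+3/J}\Big)+o_p(1).$$

The probability on the right is $\sqrt J$-Lipschitz in $S$. It has mean $\alpha$ when $S\sim\mathcal N(0,\sigma^2)$.

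Thus, given the folds, $\varphi_1$ and $\varphi_2$ each have mean at most $\alpha+o_p(1)$. By the independence used in (i), the conditional mean of $\varphi$ is at most the larger of these two means divided by $1-\eta$. Bounded convergence proves (ii).

**Part (iii).** By Lemma 3 and (4), uniformly in $\tau$,

$$S/\sqrt N=\mathbb E\big[\mathbf 1_{\mathcal C}(g)\big([Y(d)-\tau]-[Y(\tilde d)]\big)\big]+o_p(N^{-1/4}).$$

The expectation is nonincreasing in $\tau$. For large $N$, it equals $p_Q(\tau_Q-\tau)$ when $|\tau-\tau_Q|\le1$. So, with probability tending to one, $|S|\ge p_QN^{3/10}/2$ whenever $|\tau-\tau_Q|\ge N^{-1/5}$. All thresholds are $O_p(J)$, so $\varphi\to1$ uniformly there.

It remains to consider $|\tau-\tau_Q|\le N^{-1/5}$. All limits below are in probability and uniform on this range. Here $S=\sqrt N\hat p(\hat\tau-\tau)$, where $\hat p=N^{-1}\sum_{I_3}W_i\mathbf 1\{D_i=d\}\to p_Q$. In particular, $\hat\tau-\tau_Q=o_p(N^{-1/4})$.

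We have $\hat\tau_1\to\tau_Q$, and $\sqrt{\mathcal V(\tau,h)}$ is Lipschitz in $\tau$ uniformly in $h$. Lemmas 3 and 5(i) then give $\mathcal V(\tau,\hat h)\to V_Q$. Hence $V\to V_Q$, $v\to V_Q$ and $\hat\Gamma\to\Gamma_Q$. It follows that $\varphi_2\to0$ on the inner interval of the statement and $\varphi_2\to1$ outside the outer one.

If $\Gamma_Q=0$, then (7) gives the same limits for $\varphi_1$, and hence for $\varphi$.

If $\Gamma_Q>0$, then $F_d(x_0+\tau_Q)\ne F_{\tilde d}(x_0)$ at some continuity point $x_0$ of $F_d(\cdot+\tau_Q)$. By Lemma 3 and (4), the statistic in Step 4 is then at least a positive constant times $Nq$, with probability tending to one. Kolmogorov's maximal inequality bounds its p-value by $|I_2|/\Psi^2=O_p(1/(Nq))=o_p(\eta)$. So $\varphi=\varphi_2$ throughout the range, with probability tending to one.

In both cases $\varphi$ tends uniformly to $0$ on the inner interval and to $1$ outside the outer one. The same $U$ is used for all $\tau$, so the inclusions follow. ∎

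### Proof of Theorem 5

Fix $\epsilon\in(0,1)$. Change $Q$ while keeping the type distribution and the law of each $Y(e)$ given the type. Make the outcomes independent given the type, except that on $\mathcal C$ the pair $(Y(d),Y(\tilde d))$ is comonotone with probability $1-\epsilon$. Call the result $Q_\epsilon$. It induces the same law of $X$ as $Q$. Expectations below are under $Q_\epsilon$.

Write $\theta=(g,y)$ for a unit, and $b^\circ=\mathbb E[b(\theta)\mid X]$ for any function $b$. Define

$$\Delta(\theta)=\mathbf 1_{\mathcal C}(g)(y_d-y_{\tilde d}-\tau_Q)/p_Q,\qquad r=\Delta-\Delta^\circ .$$

Since $\mathcal C$ is a single type, $\mathbb E\Delta^2\to\Gamma_Q/p_Q^2$ as $\epsilon\to0$.

*A bound for each direction.* Take a bounded $b$ with $\mathbb Eb=0$ and $\beta^2=\mathbb E(b^\circ)^2>0$. Put $\gamma=\mathbb E[rb]$. Let $\mathbb P_s$ draw the units from $(1+sb/\sqrt N)Q_\epsilon$. For each fixed $s$, the length bound holds under $\mathbb P_s$ by contiguity. The coverage bound also holds, because property (ii) is uniform over populations with a given outcome bound.

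Let $M_N$ be the midpoint of the interval, and define the statistic

$$\Xi_N=\sqrt N(M_N-\tau_Q)-N^{-1/2}\sum_i\Delta^\circ(X_i).$$

Since $\sqrt N(\bar\tau_C-\tau_Q)=N^{-1/2}\sum_i\Delta(\theta_i)+o_p(1)$, coverage implies $|\Xi_N-N^{-1/2}\sum_ir_i|\le\ell+o_p(1)$.

Given the data, the $r_i$ are independent and bounded, with

$$\mathbb E_s[r_i\mid X_i]=\frac{s\,\mathbb E[rb\mid X_i]/\sqrt N}{1+sb^\circ(X_i)/\sqrt N}.$$

Their average conditional variance tends to $\mathbb Er^2$. By the Berry–Esseen bound above, the conditional law of $N^{-1/2}\sum_ir_i$ converges in probability to $\mathcal N(s\gamma,\mathbb Er^2)$ in Wasserstein-1 distance. Fix $\ell'>\ell$ and let $L(x)=\mathbb P(|x-\sqrt{\mathbb Er^2}\,G|>\ell')$. Then

$$\limsup_N\mathbb E_sL(\Xi_N-s\gamma)\le\alpha\qquad\text{for every }s.$$

The observations are i.i.d. from a family that is differentiable in quadratic mean, with information $\beta^2$. The loss $L$ is symmetric and nondecreasing in $|x|$. For such a family and loss, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) implies that every sequence of statistics satisfies

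$$\sup_s\limsup_N\mathbb E_sL(\Xi_N-s\gamma)\ge\mathbb EL(\gamma G/\beta).$$

Combining the two displays and letting $\ell'\downarrow\ell$,

$$\ell^2\ge c^2\big(\mathbb Er^2+\gamma^2/\beta^2\big).\tag{10}$$

The weaker bound $\ell^2\ge c^2\mathbb Er^2$ needs no choice of $b$. It follows from $s=0$ and $L\ge L(0)$.

*The least favorable direction.* Let $\mathcal M=\{f\in L^2(X):\mathbb E[f(X)\mid\theta]=0\}$. The maps $b\mapsto b^\circ$ and $f\mapsto\mathbb E[f\mid\theta]$ are adjoint, so $\mathcal M^\perp$ is the closure of the range of the first.

Let $\psi$ be the projection of $WR(\tau_Q)/p_Q$ on $\mathcal M^\perp$. By (4), $\mathbb E[\psi\mid\theta]=\Delta$. By Lemma 5(ii), $\mathbb E\psi^2=V_Q/p_Q^2$. Moreover,

$$\gamma=\mathbb E[\psi b]-\mathbb E[\Delta^\circ b]=\mathbb E[(\psi-\Delta^\circ)b^\circ].$$

The function $\psi-\Delta^\circ$ has mean zero and lies in $\mathcal M^\perp$. It is therefore a limit of functions $b^\circ$ with $b$ bounded and centered. So (10), or the weaker bound if $\psi=\Delta^\circ$, gives

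$$\ell^2/c^2\ge\mathbb Er^2+\mathbb E(\psi-\Delta^\circ)^2=\mathbb E(\psi-\Delta)^2=\mathbb E\psi^2-\mathbb E\Delta^2 .$$

Letting $\epsilon\to0$ gives $\ell\ge c\sigma_Q$. ∎

### Proof of Theorem 6

A type now specifies a monotone rule at every treatment history, and

$$\mathbf 1\{g(z)=e\}=\prod_{k\le t}\mathbf 1\{g_k(e_{1:k-1},z_k)=e_k\}.$$

(i) The computation in (5) gives

$$\sum_z\chi(z,e)\mathbf 1\{g(z)=e\}=\prod_k\big(g_k(e_{1:k-1},1)-g_k(e_{1:k-1},0)\big).$$

For both $e=d$ and $e=\tilde d$, this is the indicator of the stated stratum. Apply Lemma 1.

(ii) Let $w\in\mathcal L_d\cap\mathcal L_{\tilde d}$. The history $\tilde d_{1:t-1}$ is not a prefix of $d$. Since $w\in\mathcal L_d$, it does not depend on the rule at that history. Since $w\in\mathcal L_{\tilde d}$, it vanishes when that rule is the constant $1-\tilde d_t$. Hence $w=0$.

Now hold each unit's potential outcomes before period $t$ fixed. Its earlier observed outcomes and its path probability are then fixed functions of $(Z_i,D_i)$. The proofs of Lemma 2 and Theorem 3(i) apply with $\pi(z)$ replaced by this path probability. ∎

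### Proof of Theorem 7

(i) Given the history, the assignment paths in the window are independent across units. Their probabilities are at least $\delta^{p+1}$ and are known along the realized path. Assumptions 1–3 therefore hold conditionally, with $K=p+1$.

(ii) Apply Lemma 1 conditionally on everything before window $j$. It shows that $A_j=T_jf_j(R_j(\tau))\in\{-1,0,1\}$ has conditional mean zero. Append $m$ independent fair signs to the sequence, and let $A_{(r)}$ be its $r$-th nonzero term, for $r\le m$. For any event $E$ determined by $A_{(1)},\dots,A_{(r-1)}$,

$$\mathbb E[A_{(r)}\mathbf 1_E]=\sum_j\mathbb E\big[A_j\mathbf 1\{E,\text{ exactly }r-1\text{ nonzero terms precede }j\}\big]=0,$$

because each indicator is determined before step $j$. So $A_{(1)},\dots,A_{(m)}$ are independent fair signs. ∎

## Appendix B - Auxiliary Lemmas

**Lemma 1.** *Under Assumptions 1–2, let $w\in\mathcal W$ be nonzero and use rule (2). Under $H(\tau)$, every sign-flip p-value is uniform. If $w=\mathbf 1_{\mathcal C}$, the rule is an embedding with rate $2\lambda$.*

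### Proof of Lemma 1

Fix a unit of type $g$. Since $\lambda|W_i|\le1$, for $s=\pm1$ we have

$$n(s,e):=\mathbb P(T_i=s,D_i=e)=\lambda\sum_z\big(s\,\omega(z,e)\big)_+\mathbf 1\{g(z)=e\}.$$

This is zero unless $e\in\{d,\tilde d\}$, and

$$n(1,d)-n(-1,d)=\lambda w(g)=n(-1,\tilde d)-n(1,\tilde d).\tag{11}$$

Suppose first that $w(g)\ge0$. Assign labels according to the realized cell $(T_i,D_i)$, using independent randomization:

- In cell $(-1,d)$, assign *always-taker*.
- In cell $(1,d)$, assign *always-taker* with probability $n(-1,d)/n(1,d)$, and *complier* otherwise.
- In cell $(1,\tilde d)$, assign *never-taker*.
- In cell $(-1,\tilde d)$, assign *never-taker* with probability $n(1,\tilde d)/n(-1,\tilde d)$, and *complier* otherwise.

Cells of probability zero can be ignored. Always-takers have mass $n(-1,d)$ on each sign, and never-takers have mass $n(1,\tilde d)$ on each sign. By (11), compliers have mass $\lambda w(g)$ on each sign. So the sign is fair given the label, and the complier label has probability $2\lambda w(g)$. This proves the second claim.

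If $w(g)<0$, apply the same construction to $-T_i$. The label *complier* is then replaced by *defier*, and the sign is again fair given the label.

Compliers and defiers occur only in $C$. Under $H(\tau)$, the adjusted outcome of every retained unit is therefore determined by its label. Given all labels, the retained set and its adjusted outcomes are fixed, and the signs are independent and fair. Thus $\Psi$ has the law of $\Psi^*$, and $P$ is uniform. ∎

**Lemma 2.** *In the setting of Theorem 2, let a hypothesis require every unit $\theta=(g,y)$ to lie in a set $\Theta_0$. For bounded Borel $f$, let $\Lambda f(\theta)=\sum_zf(z,g(z),y_{g(z)})$. Suppose that $\Lambda f=0$ on $\Theta_0$ implies $\Lambda f=0$ everywhere. Then every exact test is powerless.*

### Proof of Lemma 2

Use induction on the number of units outside $\Theta_0$. If there are none, the rejection probability is $\alpha$ by exactness.

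Otherwise, choose such a unit $i$ and hold the others fixed. Let $\bar\varphi(z,e,y)$ be the rejection probability when $X_i$ is set to $(z,e,y)$. Put $f(z,e,y)=\pi(z)(\bar\varphi(z,e,y)-\alpha)$. By independence, the rejection probability when unit $i$ is replaced by $\theta$ is $\alpha+\Lambda f(\theta)$. By induction, $\Lambda f$ vanishes on $\Theta_0$, and hence everywhere. ∎

**Lemma 3.** *Let the pairs $(\zeta_i,Y_i)$ be independent of each other and of the folds, with $\zeta_i$ uniformly bounded. Let $I$ be a fold with inclusion probability $q_I$. Uniformly over functions $f$ with supremum and total variation $O(J^4)$,*

$$\frac1{Nq_I}\sum_{i\in I}\zeta_if(Y_i)-\frac1N\sum_{i=1}^N\mathbb E[\zeta_if(Y_i)]=o_p(N^{-1/4}).$$

*For $I=I_3$, the same holds with $N$ in place of $Nq_I$.*

The lemma is applied with $\zeta_i$ equal to $\mathbf 1\{Z_i=z,D_i=e\}$ times $\pi_i(Z_i)^{-1}$, $\pi_i(Z_i)^{-2}$ or $T_i$.

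### Proof of Lemma 3

Start with indicators of half-lines. Symmetrize, order the $Y_i$, and apply Doob's $L^2$ inequality. This bounds the expected supremum by a constant times $(Nq_I)^{-1/2}=O(N^{-1/3})$.

A function of bounded variation is a difference of two monotone functions. Each of these is a constant plus a mixture of half-line indicators. The error is therefore $O_p(J^4N^{-1/3})$. Changing the normalization for $I_3$ adds $O(J^4q)$. ∎

**Lemma 4.** *If $x\le v-2/J$ and $y^2\le1/J$, then $|\partial_su(x,s)|\le\sqrt J$ and*

$$|u(x+y^2,s+y)-u(x,s)-y\,\partial_su(x,s)|\le2J^{3/2}|y|^3 .$$

### Proof of Lemma 4

Differentiating the normal density gives $\partial_xu=-\frac12\partial_s^2u$ and $|\partial_s^ju|\le\sqrt{j!}\,(v-x)^{-j/2}$. Let $\kappa(r)=u(x+r^2y^2,s+ry)$ for $r\in[0,1]$. Then

$$\kappa'=y\,\partial_su-ry^2\partial_s^2u,\qquad \kappa''=-2ry^3\partial_s^3u+r^2y^4\partial_s^4u .$$

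Along this path, $v-x-r^2y^2\ge1/J$. The Taylor remainder $\int_0^1(1-r)\kappa''(r)\,dr$ is therefore bounded in absolute value by

$$\tfrac{\sqrt6}{3}J^{3/2}|y|^3+\tfrac{\sqrt{24}}{12}J^2y^4\le2J^{3/2}|y|^3 .\qquad∎$$

**Lemma 5.** *(i) Under $Q$, the sets $\mathcal H_J$ increase with $J$, and their union is dense in $\mathcal H$ in $L^2(X)$. (ii) If $Q$ is regular, the space $\mathcal M$ in the proof of Theorem 5 is the closure of $\{h/\pi:h\in\mathcal H\}$.*

### Proof of Lemma 5

(i) The partitions defining $\mathcal H_J$ are nested and generate the Borel sets. Given $h\in\mathcal H$, average each $h(z,e,\cdot)$ over the cells, using the law of the observed $Y$. On a null cell, use the value at a fixed point of the cell.

Integrating (3) separately in each coordinate $y_e$ shows that the averaged function still satisfies (3). It lies in $\mathcal H_J$ once $J\ge\sup|h|$. It converges to $h$ in $L^2$ by the martingale convergence theorem.

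(ii) The space $\mathcal M$ is closed and contains each $h/\pi$. Conversely, take $f\in\mathcal M$. Put $h=\pi f$ and $F_{g,e}(y)=\sum_zh(z,e,y)\mathbf 1\{g(z)=e\}$.

Given each type $g$, the law of the outcomes under $Q_\epsilon$ dominates the product of its marginals. So $\sum_eF_{g,e}(y_e)=0$ almost surely under that product. Each $F_{g,e}$ is then almost surely constant, and for each $g$ the constants sum to zero. By regularity, for each $e$ there is a Borel set $E_e$, of full measure for every type, on which all the $F_{g,e}$ equal their constants.

Pick $y_e^0\in E_e$. Set $h_n(z,e,y)=h(z,e,y)$ if $y\in E_e$ and $\max_{z'}|h(z',e,y)|\le n$. Set $h_n(z,e,y)=h(z,e,y_e^0)$ otherwise. Then $h_n$ is bounded and satisfies (3) everywhere. By dominated convergence, $h_n/\pi\to f$ in $L^2(X)$. ∎
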